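# A short proof of strong convergence of the inertial viscosity method for the consistent proximal split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Ma, Liu and Li proved strong convergence of an inertial viscosity algorithm with a self-adaptive stepsize for the consistent proximal split feasibility problem in real Hilbert spaces. We give a short, self-contained proof of their theorem under their conditions on the parameters. Writing each iterate as a convex combination of three points yields one recursion whose error term is governed by a penalized distance to a fixed anchor. No preliminary bound on the iterates, no asymptotic regularity estimate and no lemma of Maingé or Saejung–Yotkaew type is needed. As in the original result, only nonexpansiveness of the proximal mappings is used.

**Keywords** Proximal split feasibility problem · Viscosity method · Inertial method · Penalty argument · Strong convergence

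**Mathematics Subject Classification** 47J25 · 47H09 · 65K10

## 1 Introduction

The split feasibility problem (SFP) asks for a point of a closed convex set whose image under a linear operator lies in another such set. It goes back to Censor and Elfving (1994), and its standard solver is the CQ algorithm of Byrne (2002). López et al. (2012) removed the operator norm from the stepsize by a rule of the type introduced by Polyak (1969). Moudafi and Thakur (2014) carried this rule over to the proximal SFP, where the two sets are sets of minimizers of convex functions, and Shehu and Iyiola (2017) added inertia. Ma et al. (2022) combined these ideas with the viscosity method of Moudafi (2000) and obtained strong convergence without using firm nonexpansiveness.

The proof of Ma et al. (2022) first bounds the iterates. It then derives two separate recursions, shows that several differences of iterates vanish along suitable subsequences, and applies a lemma of Saejung and Yotkaew (2012), a relative of the lemma of Maingé (2008). General theorems on viscosity iterations are also available, such as that of Aoyama and Kohsaka (2014), but quoting one only moves the work into its proof.

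The shortest direct argument that we know keeps the descent term, divided by the viscosity parameter, inside the error of a single recursion. We recall this device from Wang (2018) and Yao et al. (2018). A concise recent version, for a different iteration without inertia, is given by Sulaver (2026, Lemmas 2.1–2.2 and Theorem 3.1), which is the closest work to ours. That argument still begins with a boundedness proof. It also has to carry a weak limit from the point where the residual is small to the next iterate. This suggests the following question.

*Question: Can the theorem of Ma et al. (2022) be read off from one recursion, without bounding the iterates and without comparing consecutive iterates?*

We show that it can. We keep the device just described, but change the error term. The usual proofs linearize the viscosity step and are left with an inner product, which they control through boundedness. We keep a negative square instead. The error then involves a squared distance plus a penalty with a growing weight, and the classical argument for exterior penalty methods (Fiacco and McCormick 1968) finishes the proof. Throughout, the problem is assumed consistent, as it is in the original proof; Remark 3.2 and Example 4.1 explain why this is necessary.

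Section 2 records two elementary inequalities. Section 3 contains the theorem and its proof. Section 4 gives two examples concerning the hypotheses, and Section 5 concludes.

## 2 Preliminaries

All spaces are real Hilbert spaces. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A mapping $T$ is *nonexpansive* if $\|Ta-Tb\|\le\|a-b\|$ for all $a,b$. For a proper, convex, lower semicontinuous function $G$ and $\tau>0$, let
$$
\operatorname{prox}_{\tau G}(x)=\arg\min_y\Big\{G(y)+\tfrac1{2\tau}\|x-y\|^2\Big\},
$$
and let $G_\tau(x)$ be the corresponding minimum value.

We use the following textbook facts (Bauschke and Combettes 2017).

- The mapping $\operatorname{prox}_{\tau G}$ is nonexpansive, and its fixed points are the minimizers of $G$.
- The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive. Moreover, $z=P_Cx$ if and only if $z\in C$ and $\langle x-z,p-z\rangle\le0$ for all $p\in C$. Hence $z=P_Cx$ implies $z=P_C(z+t(x-z))$ for all $t\ge0$.
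- Bounded sequences have weakly convergent subsequences, and the norm is weakly lower semicontinuous.

**Lemma 2.1** *If $\mu_1,\mu_2,\mu_3\ge0$ have sum $1$, then for all vectors $a_1,a_2,a_3$,*
$$
\Big\|\sum_i\mu_ia_i\Big\|^2\le\sum_i\mu_i\|a_i\|^2-\mu_1\mu_2\|a_1-a_2\|^2 .
$$

*Proof* On expanding, the left side equals $\sum_i\mu_i\|a_i\|^2-\sum_{i<j}\mu_i\mu_j\|a_i-a_j\|^2$. □

**Lemma 2.2** *If $T$ is nonexpansive and $U=I-T$, then $\|Ua-Ub\|^2\le2\langle Ua-Ub,a-b\rangle$ for all $a,b$.*

*Proof* Expand $\|(a-b)-(Ua-Ub)\|^2\le\|a-b\|^2$. □

## 3 Strong convergence

Let $A:H_1\to H_2$ be bounded and linear, and let $\tau>0$. Let $F:H_1\to\mathbb R\cup\{+\infty\}$ and $G:H_2\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The solution set of the proximal SFP is the closed convex set
$$
\Gamma=\{x\in H_1:\ x\in\arg\min F,\ Ax\in\arg\min G\}.
$$
In the notation of Ma et al. (2022), put
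$$
\begin{aligned}
E(x)&=\tfrac12\|(I-\operatorname{prox}_{\tau G})Ax\|^2, &\nabla E(x)&=A^*(I-\operatorname{prox}_{\tau G})Ax,\\
L(x)&=\tfrac12\|(I-\operatorname{prox}_{\tau F})x\|^2, &\nabla L(x)&=(I-\operatorname{prox}_{\tau F})x.
\end{aligned}
$$
Here $\nabla E$ and $\nabla L$ are only names for these operators. We use no differentiability or convexity of $E$ and $L$. The hypotheses are as follows.

- **(A1)** $\Gamma\ne\emptyset$.
- **(A2)** $\gamma_n\in\,]0,1[$, $\gamma_n\to0$, $\sum_n\gamma_n=\infty$, $\tilde\tau_n\ge0$ and $\tilde\tau_n/\gamma_n\to0$.
- **(A3)** $f:H_1\to H_1$ is a contraction with constant $\tilde\rho\in[0,1[$.
- **(A4)** $\kappa_n\in\,]0,2[$ and $\inf_n\kappa_n(2-\kappa_n)>0$.

**Algorithm 1** (Ma et al. 2022)

**Step 0.** Pick $x_0,x_1\in H_1$ and set $n=1$.

**Step 1.** Choose $\sigma_n\ge0$ with $\sigma_n\|x_n-x_{n-1}\|\le\tilde\tau_n$, and set
$$
\begin{aligned}
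w_n&=x_n+\sigma_n(x_n-x_{n-1}),\qquad g_n=\nabla E(w_n)+\nabla L(w_n),\\
y_n&=w_n-\kappa_n\frac{E(w_n)+L(w_n)}{\|g_n\|^2}\,g_n\qquad(y_n=w_n\text{ if }g_n=0),\\
x_{n+1}&=\gamma_nf(x_n)+(1-\gamma_n)y_n .
\end{aligned}\tag{3.1}
$$

**Step 2.** Increase $n$ by one and repeat Step 1.

**Remark 3.1** Ma et al. (2022) take $\sigma_n=\min\{\sigma,\tilde\tau_n/\|x_n-x_{n-1}\|\}$ for a fixed $\sigma$, with $\sigma_n=\sigma$ if $x_n=x_{n-1}$. This is an admissible choice in Step 1. They also stop the iteration when a test certifies that $x_n\in\Gamma$. We omit the test, so every infinite run of their algorithm is a run of Algorithm 1.

**Remark 3.2** Ma et al. (2022) introduce $\Gamma$ as the set of minimizers of $F+G_\tau\circ A$, but their proof works with the set $\Gamma$ defined above. Under (A1) the two sets agree, because $F(x)+G_\tau(Ax)\ge\min F+\min G$, with equality exactly for $x\in\Gamma$. If one assumes only that $F+G_\tau\circ A$ has a minimizer, the convergence statement is false (Example 4.1).

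**Theorem 3.1** *Under (A1)–(A4), the sequence $\{x_n\}$ of Algorithm 1 converges strongly to the unique point $z\in\Gamma$ with $z=P_\Gamma f(z)$.*

*Proof* The contraction $P_\Gamma\circ f$ has a unique fixed point $z$. Increasing $\tilde\rho$ if necessary, we assume $0<\tilde\rho<1$.

We treat both constraints at once in the product space $H_1\times H_2$, in the manner of Pierra (1984). Put
$$
Bx=(x,Ax),\qquad T(a,b)=(\operatorname{prox}_{\tau F}a,\operatorname{prox}_{\tau G}b),\qquad R=(I-T)B .
$$
Then $\Gamma=R^{-1}(0)$, $E+L=\frac12\|R(\cdot)\|^2$ and $g_n=B^*Rw_n$. Since $T$ is nonexpansive, Lemma 2.2 gives
$$
\|Rx-Rp\|^2\le2\langle Rx-Rp,\,B(x-p)\rangle\qquad(x,p\in H_1).\tag{3.2}
$$

*(i) The self-adaptive step.* With $x=w_n$ and $p=z$, (3.2) reads $\frac12\|Rw_n\|^2\le\langle g_n,w_n-z\rangle$. If $g_n\ne0$, let $t_n=\|Rw_n\|^2/(2\|g_n\|)$. Then $y_n=w_n-\kappa_nt_n\,g_n/\|g_n\|$ and $\langle g_n/\|g_n\|,w_n-z\rangle\ge t_n$. Using also $\|g_n\|\le\|B\|\|Rw_n\|$, and writing $c_n=\kappa_n(2-\kappa_n)$, we obtain
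$$
\|y_n-z\|^2\le\|w_n-z\|^2-c_nt_n^2,\qquad\|y_n-w_n\|\le2t_n,\qquad\|Rw_n\|\le2\|B\|t_n .\tag{3.3}
$$
If $g_n=0$, then $Rw_n=0$ and $y_n=w_n$, so (3.3) holds with $t_n=0$.

*(ii) The recursion.* Set
$$
s_n=\|x_n-z\|^2,\qquad\alpha_n=(1-\tilde\rho)\gamma_n,\qquad u=z+\frac{f(z)-z}{1-\tilde\rho}.
$$
Since $z=P_\Gamma f(z)$, also $z=P_\Gamma u$. By (3.1),
$$
x_{n+1}-z=(1-\gamma_n)(y_n-z)+\alpha_n(u-z)+\tilde\rho\gamma_n\,\frac{f(x_n)-f(z)}{\tilde\rho}.
$$
The three weights have sum $1$, so Lemma 2.1 and (A3) give
$$
s_{n+1}\le(1-\gamma_n)\|y_n-z\|^2+\alpha_n\|u-z\|^2+\tilde\rho\gamma_ns_n-(1-\gamma_n)\alpha_n\|y_n-u\|^2 .\tag{3.4}
$$
Young's inequality and $\alpha_n<1$ give
$$
\|w_n-z\|^2\le(\sqrt{s_n}+\tilde\tau_n)^2\le(1+\alpha_n/2)s_n+3\tilde\tau_n^2/\alpha_n .
$$
Inserting this and the first inequality of (3.3) into (3.4), we arrive at
$$
s_{n+1}\le\Big(1-\frac{\alpha_n}2\Big)s_n+\alpha_ne_n,\tag{3.5}
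$$
where
$$
e_n=\|z-u\|^2-(1-\gamma_n)q_n+3\Big(\frac{\tilde\tau_n}{\alpha_n}\Big)^2,\qquad q_n=\|y_n-u\|^2+\frac{c_n}{\alpha_n}\,t_n^2 .
$$

*(iii) The penalty argument.* We claim that $\liminf_nq_n\ge\|z-u\|^2$. Suppose that $q_n\le m<\infty$ along a subsequence. Along it, $y_n$ is bounded and $t_n^2\le m\alpha_n/c_n\to0$ by (A2) and (A4), and we may assume that $y_n\rightharpoonup p$. Then $w_n\rightharpoonup p$ and $Rw_n\to0$ by (3.3). Passing to the limit in (3.2) with $x=w_n$ gives $\|Rp\|^2\le0$, that is, $p\in\Gamma$. Since $z=P_\Gamma u$ and the norm is weakly lower semicontinuous,
$$
\|z-u\|^2\le\|p-u\|^2\le m .
$$
This proves the claim.

By the claim and (A2), $\limsup_ne_n\le0$. Given $\varepsilon>0$, choose $N$ such that $e_n\le\varepsilon/2$ for $n\ge N$. For these $n$, (3.5) gives $s_{n+1}-\varepsilon\le(1-\alpha_n/2)(s_n-\varepsilon)$, and therefore
$$
s_{n+1}-\varepsilon\le(s_N-\varepsilon)\prod_{k=N}^n\Big(1-\frac{\alpha_k}2\Big).
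$$
The product tends to $0$ because $\sum_k\alpha_k=\infty$. Thus $\limsup_ns_n\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to z$. □

The proximal mapping of the indicator function $\delta_C$ is $P_C$, so the theorem contains the following result for the SFP.

**Corollary 3.1** *Let $C\subset H_1$ and $Q\subset H_2$ be closed convex sets with $\Gamma=C\cap A^{-1}(Q)\ne\emptyset$, and assume (A2)–(A4). Then Algorithm 1, with $P_C$ and $P_Q$ in place of $\operatorname{prox}_{\tau F}$ and $\operatorname{prox}_{\tau G}$, converges strongly to the point $z=P_\Gamma f(z)$.*

**Remark 3.3** The simplification comes from the last term of (3.4). In Ma et al. (2022) and Sulaver (2026), the error contains $\langle f(z)-z,x_{n+1}-z\rangle$. To control it, they prove that the iterates are bounded and then transfer a weak limit to $x_{n+1}$. Our error contains $-\|y_n-u\|^2$ instead. The single inequality $q_n\le m$ therefore supplies the boundedness, the vanishing residual and the final comparison with $\|z-u\|$. Neither $x_n$ nor $x_{n+1}$ occurs in the compactness argument.

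The other ingredients are classical and were proved in place. Part (i) is the usual estimate for Polyak's step. The limit in (3.2) is the demiclosedness principle of Browder (1968). The closing product estimate is the simplest case of the lemma of Xu (2002).

**Remark 3.4** The same proof gives two extensions.

(a) The proximal mappings may be replaced by arbitrary nonexpansive mappings $S_1:H_1\to H_1$ and $S_2:H_2\to H_2$, provided that $\Gamma=\{x:S_1x=x,\ S_2Ax=Ax\}$ is nonempty. This set is closed and convex, since by (3.2) it equals $\bigcap_{x\in H_1}\{p:\|Rx\|^2\le2\langle Rx,B(x-p)\rangle\}$.

(b) The lower bound in (A4) was used only to obtain $\alpha_n/c_n\to0$. It may therefore be replaced by $\gamma_n/(\kappa_n(2-\kappa_n))\to0$. Sulaver (2026, Theorem 4.1) uses ratio conditions of this kind for a different split iteration.

## 4 Examples

The algorithm is unchanged, so we refer to Ma et al. (2022) for numerical experiments. The two examples below are computed by hand. In both, $H_1=H_2=\mathbb R$ and $A=I$.

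**Example 4.1** (Consistency is needed) Let $F=\delta_{\{0\}}$, $G=\delta_{\{1\}}$ and $\kappa_n=1$, and assume (A2) and (A3). The function $F+G_\tau$ has the unique minimizer $0$, while $\Gamma=\emptyset$. For $w_n\ne1/2$,
$$
y_n=w_n-\frac{w_n^2+(w_n-1)^2}{2(2w_n-1)} .
$$
If $x_n\to0$, then $w_n\to0$, so $y_n\to1/2$ and $x_{n+1}\to1/2$, a contradiction. Hence no run converges to the minimizer.

**Example 4.2** (A bounded ratio does not suffice in Remark 3.4(b)) This is a variant of Sulaver (2026, Proposition 5.5). Let $F=\delta_{\{0\}}$, $G=0$, $f\equiv1$, $\sigma_n=0$, $\kappa_n=\gamma_n=1/(n+1)$ and $x_1=1$. Then $\Gamma=\{0\}$, $\gamma_n/(\kappa_n(2-\kappa_n))\to1/2$, and
$$
x_{n+1}=\gamma_n+(1-\gamma_n)(1-\gamma_n/2)x_n .
$$
If $x_n\ge\frac23$, then $x_{n+1}\ge\gamma_n+(1-\frac32\gamma_n)\frac23=\frac23$. So $x_n\ge\frac23$ for all $n\ge1$, and $x_n\not\to0$.

## 5 Conclusions

For the consistent proximal SFP under (A1)–(A4), the strong convergence theorem of Ma et al. (2022) follows from the recursion (3.5) and a short penalty argument. The three-point form of the viscosity step removes the boundedness proof and all comparisons of consecutive iterates. The argument also covers arbitrary nonexpansive mappings with a nonempty solution set, and relaxation parameters $\kappa_n\in\,]0,2[$ with $\gamma_n=o(\kappa_n(2-\kappa_n))$.

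## References

Aoyama K, Kohsaka F (2014) Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl 2014:17

Bauschke HH, Combettes PL (2017) Convex analysis and monotone operator theory in Hilbert spaces, 2nd edn. Springer, Cham

Browder FE (1968) Semicontractive and semiaccretive nonlinear mappings in Banach spaces. Bull Am Math Soc 74:660–665

Byrne C (2002) Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Problems 18:441–453

Censor Y, Elfving T (1994) A multiprojection algorithm using Bregman projections in a product space. Numer Algorithms 8:221–239

Fiacco AV, McCormick GP (1968) Nonlinear programming: sequential unconstrained minimization techniques. Wiley, New York

López G, Martín-Márquez V, Wang F, Xu HK (2012) Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Problems 28:085004

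Ma X, Liu H, Li X (2022) The iterative method for solving the proximal split feasibility problem with an application to LASSO problem. Comput Appl Math 41:5

Maingé PE (2008) Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal 16:899–912

Moudafi A (2000) Viscosity approximation methods for fixed-points problems. J Math Anal Appl 241:46–55

Moudafi A, Thakur BS (2014) Solving proximal split feasibility problems without prior knowledge of operator norms. Optim Lett 8:2099–2110

Pierra G (1984) Decomposition through formalization in a product space. Math Program 28:96–115

Polyak BT (1969) Minimization of unsmooth functionals. USSR Comput Math Math Phys 9:14–29

Saejung S, Yotkaew P (2012) Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal 75:742–750

Shehu Y, Iyiola OS (2017) Convergence analysis for the proximal split feasibility problem using an inertial extrapolation term method. J Fixed Point Theory Appl 19:2483–2510

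Sulaver E (2026) Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454

Wang F (2018) Polyak's gradient method for split feasibility problem constrained by level sets. Numer Algorithms 77:925–938

Xu HK (2002) Iterative algorithms for nonlinear operators. J Lond Math Soc 66:240–256

Yao Y, Liou YC, Postolache M (2018) Self-adaptive algorithms for the split problem of the demicontractive operators. Optimization 67:1309–1319
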